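# Stacked Mutual Learning Attains the Exact Minimax Risk in Multimodal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual learning fuses modalities by training several student models on different representations and penalizing their disagreement. The theory behind Meta Fusion, a recent framework of this kind, covers two students and an infinitesimal penalty. We determine how much any fusion method can gain from a cohort. For linear or ridge students with given bounds on their excess losses, we find the minimax prediction risk with its exact leading constant. We then prove that mutual learning attains this risk, without knowing the bounds, the noise level or the feature distribution. The method gives each teacher a graded weight and stacks the cohort's predictions over a grid of penalties. Neither ingredient can be dropped in general. With one penalty, however well tuned, an optimal risk $r$ can degrade to $r^{2/3}$, and this exponent is sharp. With equally weighted top performers as teachers, the error can stay bounded away from zero while the optimal risk is $O(n^{-1/2})$.

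## 1 Introduction

Many prediction problems come with several descriptions of each subject, such as a patient's scans, tests and records. Each description supports its own predictor. When several of these predictors are accurate, they must nearly agree. Deep mutual learning [2] exploits this by asking a cohort of students to match one another's outputs as well as the labels.

Liang, Qu and Shahbaba [1] built Meta Fusion on this idea. It screens the students by their individual losses, lets everyone learn from the top performers, and averages a selected committee. The method performs well in their experiments. Their theory studies the derivative of one student's error at zero penalty, in a cohort of two. It does not measure the total gain or compare it with what other methods could achieve.

### 1.1 Key questions: how much to gain, and whom to learn from

**How much to gain?** Screening aims to measure one number per student, its excess loss. Suppose bounds on these numbers were known. The natural benchmark is the smallest worst-case error of any method that knows the bounds, sees all raw modalities and has unlimited unlabeled data. Can students that exchange only predictions on a labeled sample reach it?

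**Whom to learn from?** A cohort of $N$ students has $N(N-1)$ divergence weights. Deep mutual learning makes them equal, and Meta Fusion sets those of weak teachers to zero. Is either rule adequate, and are all these weights needed?

### 1.2 Main contribution

We answer both questions for regression with linear heads on fixed representations.

First, we identify the minimax risk as the value $\Phi$ of a convex program with one variable per student. Second, we show that a modification of Meta Fusion attains $(1+o(1))\Phi$ adaptively. The sample size must exceed the effective dimension of each student, but the total dimension is unrestricted. Third, we quantify the loss from simpler rules. With unit noise variance, the results are as follows.

| Weights | Penalty | Worst-case excess risk |
|---|---|---|
| Graded, one per teacher | Stacked over a grid | $(1+o(1))\Phi$, which is minimax (Theorem 1) |
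| Graded | One optimal value | $O(\Phi^{2/3})$, with a sharp exponent (Theorem 2) |
| Zero or one per teacher, as in [1] | One optimal value | Can be of order 1 when $\Phi=O(n^{-1/2})$ (Theorem 3) |

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 describes the method. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendix A1.

## 2 Related work

### 2.1 Mutual learning and multiview regression

Kakade and Foster [3] introduced the assumption that each of two views has excess loss at most $\varepsilon$. Given the canonical directions and correlations $c_i$, their estimator has excess risk of order at most $\varepsilon+n^{-1}\sum_i c_i^2$. Our classes extend their assumption to any cohort. Their bound need not be minimax: in the example of Theorem 2(b) it stays of order one.

Rosenberg and Bartlett [4] bound the Rademacher complexity of two co-regularized kernel classes. Cooperative learning [5] uses an agreement penalty to move between early and late fusion. Nandy et al. [6] learn the granularity of fusion in a factor model and obtain Bayes-optimal signal estimates by approximate message passing. We assume no factor model or prior.

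### 2.2 Minimax estimation under quadratic constraints

Pinsker [7] found the exact asymptotic minimax risk over one ellipsoid. His filter and his Gaussian prior underlie our argument. Pathak, Wainwright and Xiao [8] treat one ellipsoid under random design.

Juditsky and Nemirovski [9] treat intersections of ellipsoids with known geometry and a fixed design. They prove that linear estimators are minimax up to a logarithmic factor. Our $\Phi$ is the value of their program for direct observations, and Lemma 1 is a case of their duality. We replace the logarithmic factor by $1+o(1)$ and an additive remainder, and attain the bound with random design and unknown geometry.

Tuned ridge regression can be much worse than spectral truncation [10]. Conversely, combinations of ridge fits can imitate other spectral filters [11, 12]. Lemma 3 is a quantitative form of the latter idea, based on Bernstein's probabilistic proof of the Weierstrass theorem. To our knowledge, the minimax optimality of mutual learning and the separations in Theorems 2 and 3 are new.

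## 3 Methodology

### 3.1 Stacked mutual learning

#### 3.1.1 The student cohort

Let $X$ collect all modalities. Let $\mathcal V$ be a space of functions of $X$, of arbitrary finite dimension $P$, that contains all features in use. Student $J\in\{1,\dots,N\}$ has a subspace $V_J\subseteq\mathcal V$ and a positive semidefinite quadratic penalty $\Omega_J$ on $V_J$.

For example, $V_J$ may consist of the linear heads on a concatenation of pretrained extractors, and $\Omega_J$ may be zero or a ridge penalty. The *early fusion student* has $V_J=\mathcal V$ and $\Omega_J=0$.

#### 3.1.2 Training with graded weights

Write $\|\cdot\|_m$ for the root mean square over $m$ training points. Given a probability vector $w$ and $\rho\ge0$, student $I$ minimizes

$$
\|Y-f_I\|_m^2+\rho\sum_{J\ne I}w_J\|f_I-f_J\|_m^2+(1+\rho)\Omega_I(f_I)\tag{1}
$$

over $f_I\in V_I$. At an *equilibrium*, all students minimize their losses simultaneously. Its ensemble is $F_{w,\rho}=\sum_Jw_Jf_J$.

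#### 3.1.3 Aggregating over the penalty path

Fix an accuracy parameter $\delta\in(0,1/10]$. For a sample of size $n\ge3$, put $k=\lceil10^5\delta^{-4}\log n\rceil$ and

$$
\mathcal G=\{2^{i/k}-1:\ i=0,1,\dots,k\lceil\log_2(16n)\rceil\},\qquad
\mathcal W=\Big\{z\big/\textstyle\sum_Jz_J:\ z\in\{0,1,\dots,n^3\}^N\setminus\{0\}\Big\}.
$$

**Algorithm 1 (stacked mutual learning).**

1. Hold out $\lceil\delta n\rceil$ observations and train on the remaining $m$.
2. Compute $F_{w,\rho}$ for all $w\in\mathcal W$ and $\rho\in\mathcal G$.
3. For each $w$, regress the held-out labels on $\{F_{w,\rho}:\rho\in\mathcal G\}$ by least squares.
4. Return the fit $\hat\mu$ with the smallest held-out error.

### 3.2 Relation to existing methods

With $\Omega_I=0$, (1) is the loss of [1] with divergence weights $d_{I,J}=w_J$. Their screening rule makes $w$ uniform on the top performers, and deep mutual learning makes it uniform on everyone. Setting $\rho=0$ gives an ensemble of independent students, including late fusion. Concentrating $w$ on one student gives early or intermediate fusion.

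Algorithm 1 thus changes Meta Fusion in two ways. It grades the weights, and it combines many values of $\rho$ instead of selecting one.

## 4 Theoretical properties

### 4.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product on $\mathcal V$ under the law of $X$. For operators, $\|\cdot\|$ is the operator norm. Functions of self-adjoint operators act on their eigenvalues, and $x_+=\max(x,0)$. The positive constants $c,C$ depend only on the constant $K$ below. Put $\Lambda=(N+\log n)\log n$.

### 4.2 Main results

We observe $n$ independent copies of $(X,Y)$.

**Assumption 1.** We have $Y=\mu(X)+\xi$, where $\mu\in\mathcal V$ and $\xi\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. For some $K\ge1$, every $f\in\mathcal V$ with $\|f\|=1$ satisfies
$$\mathbb E\,e^{f(X)^2/K^2}\le2,\qquad \mathbb P(|f(X)|\le u)\le Ku\quad(u>0).$$

Centered jointly Gaussian features satisfy these bounds with $K=2$. In particular, the latent factor model of [1] is covered, without its orthogonality condition.

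The *excess loss* of student $J$ is
$$\mathcal E_J(\mu)=\min_{f\in V_J}\{\|\mu-f\|^2+\Omega_J(f)\}.$$
The minimizer is $S_J\mu$ for a self-adjoint operator $0\preceq S_J\preceq I$. With $Q_J=I-S_J$, we have $\mathcal E_J(\mu)=\langle\mu,Q_J\mu\rangle$. Let $p=\max_J\operatorname{tr}S_J$ be the largest effective dimension of a student. For tolerances $\varepsilon\in(0,\infty)^N$, define

$$
\Theta(\varepsilon)=\{\mu\in\mathcal V:\mathcal E_J(\mu)\le\varepsilon_J\text{ for all }J\},\qquad
R(\varepsilon)=\inf_{\tilde\mu}\sup_{\mu\in\Theta(\varepsilon)}\mathbb E\|\tilde\mu-\mu\|^2 .
$$

Here $\|\tilde\mu-\mu\|^2$ is the test error minus $\sigma^2$. The infimum runs over all estimators, including those that know $\varepsilon$, $\sigma$ and the law of $X$. Finally, put

$$
H_\lambda=\sum_J\lambda_JQ_J,\qquad \nu(\lambda)=\operatorname{tr}\big(I-H_\lambda^{1/2}\big)_+^2,\qquad
\Phi(\varepsilon)=\min_{\lambda\in[0,\infty)^N}\Big\{\sum_J\lambda_J\varepsilon_J+\frac{\sigma^2}{n}\nu(\lambda)\Big\}.\tag{2}
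$$

Our starting point is that mutual learning applies a spectral filter to an empirical version of $H_w$.

**Proposition 1.** *Suppose $\|f\|_m^2+\Omega_J(f)>0$ for every $J$ and every nonzero $f\in V_J$. Let $\hat S_J$ be the hat matrix of student $J$ trained alone, and let $M=\sum_Jw_J(I-\hat S_J)$. Then (1) has a unique equilibrium, and the fitted values of $F_{w,\rho}$ are $(I-M)(I+\rho M)^{-1}Y$.*

The upper bounds need a condition on the tolerances.

**Assumption 2.** Every $\varepsilon_J\ge\sigma^2/n$. In addition, either (i) the cohort contains the early fusion student, or (ii) $\Phi(\varepsilon)\le\delta^2\sigma^2\min(1,P/n)$.

The first condition excludes tolerances below the cost of estimating one parameter. The second says that early fusion is either available or far from optimal.

**Theorem 1.** *Let Assumption 1 hold and $\delta\in(0,1/10]$.*

*(a) For every $\varepsilon$,*
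$$R(\varepsilon)\ge(1-5\delta)\Phi(\varepsilon)-C\delta^{-2}N\log(N/\delta)\,\frac{\sigma^2}{n}.$$

*(b) Suppose $p+\Lambda\le c\delta^7n$. For every $\varepsilon$ satisfying Assumption 2, the output of Algorithm 1 obeys*
$$\sup_{\mu\in\Theta(\varepsilon)}\mathbb E\|\hat\mu-\mu\|^2\le(1+C\delta)\Phi(\varepsilon)+C\delta^{-6}\Lambda\,\frac{\sigma^2}{n}.$$

**Corollary 1.** *Consider a sequence of problems with $K$ fixed, all $\varepsilon_J\ge\sigma^2/n$, $p=o(n)$, and $\sigma^2\Lambda/n\ll\Phi(\varepsilon)\ll\sigma^2$. Suppose the cohort contains the early fusion student, or $\Phi(\varepsilon)=o(\sigma^2P/n)$. If $\delta\to0$ slowly enough, then*
$$\sup_{\mu\in\Theta(\varepsilon)}\mathbb E\|\hat\mu-\mu\|^2\sim R(\varepsilon)\sim\Phi(\varepsilon).$$

The hypothesis on early fusion is mild. If $P=o(n)$, adding the early fusion student changes neither $\Theta$ nor $\Phi$. If $P/n$ is bounded below, the second alternative is automatic.

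In this regime, general weights $d_{I,J}$, nonlinear fusion of raw features and unlabeled data cannot improve on Algorithm 1 in the worst case, even by a constant factor. The proof uses weights proportional, up to rounding, to a minimizer $\lambda^*$ of (2), with some weight on early fusion if it is present.

For two views, the minimax risk is an explicit function of the canonical correlations.

**Corollary 2.** *Take two unpenalized students of dimension $p$, with $\mathcal V=V_1+V_2$, canonical correlations $c_1,\dots,c_p<1$ and a common tolerance $\varepsilon$. Then*
$$\Phi=\min_{t\ge0}\Big\{t\varepsilon+\frac{\sigma^2}{n}\sum_{i=1}^p\sum_{\pm}\Big(1-\sqrt{t(1\pm c_i)/2}\Big)_+^2\Big\}.$$

We next examine the two changes made in Algorithm 1. In the lower bounds below, $\gamma$ is any fixed number in $(0,\gamma_0]$ for an absolute constant $\gamma_0$, and $c_\gamma>0$ depends only on $\gamma$. The students are trained on any $m\in[n/2,n]$ observations.

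**Theorem 2 (a single penalty).**

*(a) Under the conditions of Theorem 1(b), some pair $(w,\rho)$ satisfies*
$$\sup_{\mu\in\Theta(\varepsilon)}\mathbb E\|F_{w,\rho}-\mu\|^2\le C\sigma^{2/3}\big(\Phi(\varepsilon)+\sigma^2/n\big)^{2/3}.$$

*(b) For every $r\in[1/n,c_\gamma]$, there are two unpenalized students with $\lfloor\gamma n\rfloor+1$ Gaussian features each, for which $\varepsilon_1=\varepsilon_2=r\sigma^2$ gives $\Phi(\varepsilon)\le5r\sigma^2$. For some $\mu\in\Theta(\varepsilon)$, with probability $1-o(1)$ uniformly in $r$,*
$$\inf\|\beta_1f_1+\beta_2f_2-\mu\|^2\ge c_\gamma\sigma^2r^{2/3}.$$
*The infimum runs over all $\beta_1,\beta_2\in\mathbb R$ and the equilibria for all $\rho,d_{1,2},d_{2,1}\ge0$.*

**Theorem 3 (learning from top performers).** *There are three Gaussian modalities, with $2\lfloor\gamma n\rfloor+1$ features each, having the following property. Form the cohort of seven unpenalized students, one for each nonempty set of modalities. There are tolerances satisfying Assumption 2 with $\Phi(\varepsilon)\le10\sigma^2/\sqrt n$, and some $\mu\in\Theta(\varepsilon)$, such that with probability $1-o(1)$,*
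$$\inf\Big\|\sum_I\beta_If_I-\mu\Big\|^2\ge c_\gamma\sigma^2 .$$
*The infimum runs over all probability vectors $\beta$ and the equilibria for all $\rho\ge0$ and all teacher sets $\mathcal T$, with $d_{I,J}=\mathbb 1\{J\in\mathcal T\}$.*

Both infima are inside the probability, so they cover every data-driven choice of these parameters. For small $\gamma$, Theorem 1(b) applies to both examples with $\delta=1/10$. Algorithm 1 then has risk $O(\sigma^2(r+n^{-1}\log^2n))$ in the first and $O(\sigma^2n^{-1/2})$ in the second.

In the second example, good weights for the three unimodal students are of order $(1,1,n^{-1/2})$. The weakest student is needed as a teacher, but it must receive little weight.

## 5 Discussion

When the available knowledge is a bound on each student's loss, sharing predictions loses nothing to first order. This supports the architecture of Meta Fusion, in which the weights depend only on the teacher. It also shows that hard screening and the selection of one penalty can be costly.

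The results are limited to squared loss and linear heads, and optimality is in the worst case over $\Theta(\varepsilon)$. The constants and grid sizes are not optimized, and the stacking regression can be ill-conditioned.

The search over $\mathcal W$ takes polynomial time for a fixed cohort but exponential time in $N$. Known tolerances allow a simple substitute. Since $\lambda_J^*\le\Phi/\varepsilon_J$ and $\nu$ is decreasing, the choice $\lambda_J=\Phi/\varepsilon_J$ has objective at most $(N+1)\Phi$ in (2). This suggests weights inversely proportional to excess loss. Efficient adaptation for large cohorts, trained extractors and classification remain open.

## A1 Proofs

### A1.1 Notations and cited facts

In (F1) and (F2), $z(X)$ is a vector of functions from $\mathcal V$, $\Sigma=\mathbb Ezz^\top$, and $\hat\Sigma$ is its empirical version from $m$ samples.

- **(F1)** [13, Theorem 9] If $\Sigma\preceq I$ and $x\ge1$, then with probability at least $1-e^{-x}$ we have $\|\hat\Sigma-\Sigma\|\le C(\sqrt a+a)$, where $a=(\operatorname{tr}\Sigma+x)/m$. No centering is needed, since multiplying $z$ by a random sign preserves $zz^\top$.
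- **(F2)** [14, Theorem 4] If $\Sigma=I_d$ and $m\ge6d$, then $\mathbb P(\lambda_{\min}(\hat\Sigma)\le u)\le(Cu)^{m/6}$ for $u\in(0,1)$.
- **(F3)** [15, Lemma 1] For standard Gaussian $\zeta$ and $A\succeq0$, each of $\pm(\zeta^\top A\zeta-\operatorname{tr}A)$ exceeds $2\|A\|_F\sqrt x+2\|A\|x$ with probability at most $e^{-x}$.
- **(F4)** [16] For centered Gaussian $Z$ and fixed $v$, $\|Z+v\|$ stochastically dominates $\|Z\|$.

Fix $w$. On $\mathcal F=\bigoplus_{w_J>0}V_J$, define $Tf=\sum_Jw_Jf_J$ and

$$
D(f)=\sum_Jw_J\{\|f_J\|^2+\Omega_J(f_J)\},\qquad B(f)=\sum_Jw_J\{\|f_J-\mu\|^2+\Omega_J(f_J)\},
$$
$$
L(f)=\tfrac12\sum_{I,J}w_Iw_J\{\|f_I-f_J\|^2+\Omega_I(f_I)+\Omega_J(f_J)\}.
$$

Hats denote the same quantities with $\|\cdot\|_m$. In either norm,
$$D(f)=\|Tf\|^2+L(f),\qquad B(f)=\|Tf-\mu\|^2+L(f).\tag{A1}$$

Regard $T$ as a map from $(\mathcal F,D)$ to $\mathcal V$. Then $T^*\mu=(S_J\mu)_J$, so $I-TT^*=H_w$. Likewise, let $\hat T:(\mathcal F,\hat D)\to(\mathbb R^m,\|\cdot\|_m)$ evaluate $Tf$ on the training sample. Then $I-\hat T\hat T^*=M$. Both maps are contractions by (A1).

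### A1.2 Additional technical results

**Lemma 1 (duality).** *Let $s=\sigma^2/n$ and $g(\Gamma)=\operatorname{tr}\,s\Gamma(\Gamma+s)^{-1}$. The objective in (2) is convex, and*
$$\Phi(\varepsilon)=\sup\{g(\Gamma):\Gamma\succeq0,\ \operatorname{tr}(Q_J\Gamma)\le\varepsilon_J\text{ for all }J\}.$$

*Proof.* The function $g$ is concave and bounded, and $\Gamma=0$ satisfies the trace constraints strictly. By Lagrange duality, the supremum equals
$$\min_{\lambda\ge0}\Big\{\sum_J\lambda_J\varepsilon_J+\sup_{\Gamma\succeq0}[g(\Gamma)-\operatorname{tr}H_\lambda\Gamma]\Big\}.$$
Work in an eigenbasis of $H_\lambda$. Averaging $\Gamma$ over conjugations by diagonal sign matrices makes it diagonal and does not decrease the bracket. Since $\sup_{x\ge0}\{sx/(x+s)-hx\}=s(1-\sqrt h)_+^2$, the inner supremum is $s\nu(\lambda)$. It is convex as a supremum of affine functions of $\lambda$. ∎

A *family* consists of a finite-dimensional space $U$, a linear map $\iota:U\to\mathcal V$ and a positive semidefinite form $\Omega$ on $U$. Put $q(\theta)=\|\iota\theta\|^2+\Omega(\theta)$, and let $\hat q$ be its empirical version. The *effective dimension* of the family is $\operatorname{tr}S$, where
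$$\langle v,Sv\rangle=\sup_\theta\{2\langle v,\iota\theta\rangle-q(\theta)\}.$$
For a single student, $S=S_J$.

**Lemma 2 (distortion).**

*(a) The family on $V_I\times V_J\times\mathbb R$ with $\iota(f,f',a)=f-f'-a\mu$ and penalty $\Omega_I(f)+\Omega_J(f')$ has effective dimension at most $2p+1$.*

*(b) Take $j$ families of effective dimension at most $d$. Let $\kappa\ge1$ be the least number with $q/\kappa\le\hat q\le\kappa q$ for all of them. If $\eta\in(0,1]$ and $d+\log(jn)\le c\eta^2m$, then $\mathbb E[\kappa^2\mathbb 1\{\kappa>1+\eta\}]\le C/n$.*

*Proof.* (a) Add $x(\|f\|^2+\|f'\|^2+a^2)$ to the penalty, with $x>0$. In each of the three blocks, choose a basis that is orthonormal for the new penalty. Let $G$ be the Gram matrix of the images under $\iota$, with diagonal blocks $G_b$. The effective dimension is $\operatorname{tr}(I-(I+G)^{-1})$.

Each diagonal block of $(I+G)^{-1}$ dominates $(I+G_b)^{-1}$. Hence the effective dimension is at most $\sum_b\operatorname{tr}(I-(I+G_b)^{-1})\le2p+1$. As $x\downarrow0$, the supremum defining $S$ increases to its value at $x=0$.

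(b) Fix one family, factor out the kernel of $q$, and choose $q$-orthonormal coordinates. Then $\iota\theta=\theta^\top z(X)$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=\operatorname{tr}S\le d$, and
$$\hat q(\theta)=\theta^\top\hat\Sigma\theta+\theta^\top(I-\Sigma)\theta .$$
By (F1), $\|\hat\Sigma-\Sigma\|\le\eta/2$ except with probability $(jn)^{-2}$. Thus $\mathbb P(\kappa>1+\eta)\le j^{-1}n^{-2}$.

Write $\theta=\theta_1+\theta_2$, where $\theta_1$ is the component in the eigenspaces of $\Sigma$ with eigenvalue above $1/2$. Their total dimension is at most $2d$. Let $\ell$ be the least eigenvalue of the compression of $\hat\Sigma$ to them. Then $|\theta_2|^2\le2\hat q(\theta)$, and
$$\ell|\theta_1|^2\le2\theta^\top\hat\Sigma\theta+2\|\hat\Sigma\||\theta_2|^2\le(2+4\|\hat\Sigma\|)\hat q(\theta).$$
Also $\hat q\le(1+\|\hat\Sigma\|)q$.

By (F1) and (F2), both $\|\hat\Sigma\|$ and $1/\ell$ have eighth moments at most $C$, since a small $c$ forces $m\ge96$. Summing over the families gives $\mathbb E\kappa^4\le Cj$. The Cauchy–Schwarz inequality finishes the proof. ∎

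The remaining lemmas assume the conditions of Theorem 1(b).

**Lemma 3 (stacking produces Pinsker's filter).** *For each $u\in[1,4n]$, there is $\varphi\in\operatorname{span}\{(1+\rho h)^{-1}:\rho\in\mathcal G\}$ such that $\psi(h)=(1-h)\varphi(h)$ maps $[0,1]$ into $[0,1]$ and satisfies*
$$(1-\psi)^2\le(1+C\delta)uh,\qquad \psi\le(1+2\delta)(1-\sqrt{uh})_++\tfrac1n,\qquad(1-h)\varphi^2\le2\psi+\tfrac1n .$$

*Proof.* Put $v=(1+2\delta)^2u\le8n$. The interval $[v,2v)$ contains $k$ distinct values $\tau_i=1+\rho_i$ with $\rho_i\in\mathcal G$. Define
$$a_i(h)=\frac{1-h}{1+\rho_ih},\qquad x(h)=\frac1k\sum_{i=1}^k(1-a_i(h)).$$
Then $x$ is an increasing bijection of $[0,1]$ with $x(h)\le2vh$. Its derivative is the average of $\tau_i/(1+\rho_ih)^2$, so $x'(h)\ge v/81$ when $vh\le4$.

Let $Z_i$ be independent Bernoulli variables with means $1-a_i(h)$. Put
$$\tilde h=x^{-1}\Big(\frac1k\sum_iZ_i\Big),\qquad G(y)=\min\{1,(1+\delta-\sqrt{vy})_+\},\qquad\psi(h)=\mathbb E\,G(\tilde h).$$
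The function $\psi$ is a multi-affine polynomial in $a_1,\dots,a_k$ with constant term $G(1)=0$. For $i\ne j$,
$$a_ia_j=\frac{\tau_ia_i-\tau_ja_j}{\tau_i-\tau_j}.$$
By induction, $\psi$ is a linear combination of the $a_i$. It therefore has the required form.

By Hoeffding's inequality, $|x(\tilde h)-x(h)|\le\delta^2/81$ except with probability $\beta=2\exp(-2k\delta^4/81^2)$. Since $\delta^{-4}\log n\le n$, our choice of $k$ gives $2k\beta\le n^{-2}$.

Outside the exceptional event, $\min(v\tilde h,4)$ and $\min(vh,4)$ differ by at most $\delta^2$. Their square roots differ by at most $\delta$, so
$$(1-\sqrt{vh})_+\le G(\tilde h)\le(1+2\delta-\sqrt{vh})_+ .$$
The upper bound gives $\psi\le(1+2\delta)(1-\sqrt{uh})_++\beta$, which is the second claim.

Next, $G(0)=1$ and $\mathbb P(\tilde h>0)\le2kvh$. Hence
$$1-\psi\le\sqrt{vh}+\min(\beta,2kvh)\le(1+\sqrt{2k\beta})\sqrt{vh},$$
which gives the first claim.

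Finally, $\psi\le\mathbb P(\tilde h<1)\le k(1-h)$, so $0\le\varphi\le k$. We also have $\psi\le2(1-h)+\beta$. Therefore $(1-h)\varphi^2=\varphi\psi\le2\psi+k\beta$. ∎

Under Assumption 2(i), neither $\Theta$ nor $\Phi$ depends on the tolerance of the early fusion student. We take that tolerance to be $\sigma^2/n$.

**Lemma 4 (rounding).** *We have $\Phi\le\sigma^2$. There are $w\in\mathcal W$ and $t\in[1,2n]$ such that $\lambda=tw$ satisfies*
$$\sum_J\lambda_J\varepsilon_J+\frac{\sigma^2}n\nu(\lambda)\le\frac{\Phi+\sigma^2/n}{1-2\delta}.$$

*Proof.* In case (i), $\Phi\le\sigma^2P/n\le\sigma^2$ because $P=p\le n$. In case (ii), the bound is assumed. Thus a minimizer $\lambda^*$ of (2) has $\sum_J\lambda_J^*\le n$.

In case (i), reset the coordinate of the early fusion student to 1, at a cost of $\sigma^2/n$. In case (ii), use $\nu(\lambda^*)\ge P(1-(\sum_J\lambda_J^*)^{1/2})_+^2$. Either way, $(1-\delta)^2\le\sum_J\lambda_J^*\le n+1$.

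Round each coordinate down to a multiple of $n^{-2}$, and call the result $\lambda'$. The total decrease is at most $N/n^2\le\delta^2$. By Weyl's inequality, the square root of each ordered eigenvalue of $H_{\lambda^*}$ decreases by at most $\delta$.

Set $\lambda=\lambda'/(1-2\delta)$, which dominates $\lambda'/(1-\delta)^2$. Since $1-(y-\delta)/(1-\delta)=(1-y)/(1-\delta)$, we obtain $\nu(\lambda)\le\nu(\lambda^*)/(1-2\delta)$. Finally, $t=\sum_J\lambda_J$ lies in $[1,2n]$, and $\lambda/t\in\mathcal W$. ∎

### A1.3 Proofs of main results

**Proof of Proposition 1.** The first-order condition for student $I$ is
$$\langle f_I-Y,f'\rangle_m+\rho\langle f_I-Tf,f'\rangle_m+(1+\rho)\Omega_I(f_I,f')=0\qquad(f'\in V_I).$$
Summing with weights $w_I$ shows that the conditions for the students with $w_I>0$ are equivalent to $(I+\rho(I-\hat T^*\hat T))f=\hat T^*Y$. The unique solution is
$$f=\hat T^*(I+\rho M)^{-1}Y.\tag{A2}$$
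The other students are then uniquely determined. Applying $\hat T$ gives the fitted values. ∎

**Proof of Theorem 1(a).** Fix $\Gamma$ feasible in Lemma 1. Put $x=\log(3N/\delta^2)$ and $r=\lceil x/\delta^2\rceil$. Collect the $r$ leading eigenvectors of each $\Gamma^{1/2}Q_J\Gamma^{1/2}$, or all of them if $r\ge P$. Let $\Pi$ project onto the orthogonal complement of this collection. Use the prior
$$\mu=(1+4\delta)^{-1/2}\Gamma^{1/2}\Pi\zeta,$$
where $\zeta$ is standard Gaussian in $\mathcal V$. Denote its covariance by $\Gamma'$.

The operator $\Pi\Gamma^{1/2}Q_J\Gamma^{1/2}\Pi$ has trace at most $\varepsilon_J$ and norm at most $\varepsilon_J/r$. By (F3) and a union bound, $\mathbb P(\mu\notin\Theta)\le\delta^2/3$.

The operators $\Gamma$ and $\Gamma^{1/2}\Pi\Gamma^{1/2}$ differ by an operator of rank at most $Nr$. Each eigenvalue contributes at most $s$ to $g$. Interlacing and concavity therefore give
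$$g(\Gamma')\ge\frac{g(\Gamma)-Nrs}{1+4\delta}.$$

Let $\hat\Sigma$ be the empirical Gram operator on $\mathcal V$ from all $n$ points, so $\mathbb E\hat\Sigma=I$. The posterior of $\mu$ is Gaussian with covariance
$$A=\Gamma'^{1/2}\big(I+\Gamma'^{1/2}\hat\Sigma\Gamma'^{1/2}/s\big)^{-1}\Gamma'^{1/2}.$$
Operator convexity of the inverse gives $\mathbb E\operatorname{tr}A\ge g(\Gamma')$.

Condition on the design, which is independent of $\mu$. By (F4), the loss of any estimator stochastically dominates $W=\zeta'^\top A\zeta'$, with $\zeta'$ standard Gaussian. Couple them so that $\|\tilde\mu-\mu\|^2\ge W$. Since $\mathbb EW^2\le3(\operatorname{tr}A)^2$, conditionally we have
$$\mathbb E[\|\tilde\mu-\mu\|^2\mathbb 1\{\mu\in\Theta\}]\ge\mathbb EW-\sqrt{\mathbb EW^2\,\delta^2/3}\ge(1-\delta)\operatorname{tr}A.$$
Averaging over the design gives $R\ge(1-\delta)g(\Gamma')\ge(1-5\delta)g(\Gamma)-Nrs$. Take the supremum over $\Gamma$. ∎

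**Proof of Theorem 1(b).** Fix $\mu\in\Theta$, and take $w,t,\lambda$ from Lemma 4. Put $e=\sum_Jw_J\varepsilon_J$, $\nu=\nu(\lambda)$ and $s'=\sigma^2/m$.

*Step 1: from training error to test error.* Let $\kappa$ be the distortion of the $N^2$ families in Lemma 2(a). Lemma 2(b) applies with $\eta=\delta^2$. In particular, $\kappa<\infty$ almost surely, so Proposition 1 applies.

Each of $\hat D,\hat L,\hat B$ is within a factor $\kappa$ of its population version. By (A1), every $f\in\mathcal F$ satisfies
$$\|Tf-\mu\|^2=B(f)-L(f)\le\kappa\|Tf-\mu\|_m^2+(\kappa-\kappa^{-1})\hat L(f).\tag{A3}$$
This uses concentration only for pairs of students, which is why $P$ does not enter.

We need two more consequences. Completing the square gives
$$\langle\mu,M\mu\rangle_m=\min_f\hat B(f)\le\kappa B(T^*\mu)\le\kappa e.\tag{A4}$$
Next, let $h_i$ and $\hat h_i$ be the increasingly ordered eigenvalues of $I-T^*T$ and $I-\hat T^*\hat T$. They are the min–max values of $L/D$ and $\hat L/\hat D$. Those below 1 are exactly the eigenvalues below 1 of $H_w$ and $M$, respectively. Since $t\ge1$,
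$$\hat h_i\ge h_i/\kappa^2,\qquad\sum_i(1-\sqrt{th_i})_+^2=\nu.\tag{A5}$$

*Step 2: a good stacked predictor.* Apply Lemma 3 with $u=(1+\delta)^4t$, and put $f=\hat T^*\varphi(M)Y$. By (A2), $F^\circ=Tf$ belongs to
$$U_w=\operatorname{span}\{F_{w,\rho}:\rho\in\mathcal G\}.$$
Moreover, $\hat Tf=\psi(M)Y$ and $\hat L(f)=\langle Y,M(I-M)\varphi(M)^2Y\rangle_m$.

Let $\mathbb E_\xi$ denote expectation given the design. Lemma 3 and (A4) yield
$$
\begin{aligned}
\mathbb E_\xi\|F^\circ-\mu\|_m^2&\le(1+C\delta)\kappa te+s'\operatorname{tr}\psi(M)^2,\\
\mathbb E_\xi\hat L(f)&\le3\kappa e+2s'\operatorname{tr}\psi(M)+s'.
\end{aligned}
$$

Suppose $\kappa\le1+\delta^2$, and put $y_i=(1-\sqrt{u\hat h_i})_+$. By (A5), $y_i\le(1-(1+\delta)\sqrt{th_i})_+$. Thus $y_i>0$ forces $1-\sqrt{th_i}\ge\delta/2$. It follows that $\sum_iy_i^2\le\nu$ and $\sum_iy_i\le2\nu/\delta$. Since $M$ has $m\le n$ eigenvalues, Lemma 3 gives
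$$\operatorname{tr}\psi(M)^2\le(1+2\delta)^2\nu+4,\qquad\operatorname{tr}\psi(M)\le3\nu/\delta+1.$$
Using $\kappa-\kappa^{-1}\le2\delta^2$ in (A3), we obtain
$$\mathbb E_\xi\|F^\circ-\mu\|^2\le(1+C\delta)(te+s'\nu)+Cs'.$$

If $\kappa>1+\delta^2$, bound both traces by $m$. The conditional risk is then at most $C\kappa^2(te+\sigma^2)$. By Lemmas 2(b) and 4, this event contributes at most $C\sigma^2/n$. Since $m\ge(1-2\delta)n$, Lemma 4 gives
$$\mathbb E\|F^\circ-\mu\|^2\le(1+C\delta)\Phi+C\sigma^2/n.\tag{A6}$$

*Step 3: validation.* Condition on the training sample, and write $\|\cdot\|_v$ for the held-out norm. Consider the spaces $U_{w'}+\mathbb R\mu$ for $w'\in\mathcal W$. Each has dimension at most $C\delta^{-4}\log^2n$, and $\log|\mathcal W|\le CN\log n$. Lemma 2(b), with zero penalties and $\eta=\delta$, shows that their held-out distortion satisfies $\mathbb E\kappa_v^2\le1+C\delta$.

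Let $Z$ be the largest $\|\cdot\|_v$-norm of a projection of the held-out noise onto one of these spaces. Given the held-out design, (F3) and a union bound give $\mathbb EZ^2\le C\delta^{-5}\Lambda\sigma^2/n$.

By construction, $\|Y-\hat\mu\|_v\le\|Y-F^\circ\|_v$. Expanding the squares gives
$$(\|\hat\mu-\mu\|_v-Z)^2\le(\|F^\circ-\mu\|_v+Z)^2 .$$
Hence $\|\hat\mu-\mu\|_v\le\|F^\circ-\mu\|_v+2Z$, and
$$\|\hat\mu-\mu\|^2\le(1+\delta)\kappa_v^2\|F^\circ-\mu\|^2+8\delta^{-1}\kappa_vZ^2 .$$
Take expectations and apply (A6). ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, the hypotheses imply $\Lambda=o(n)$. If $\delta\to0$ slowly enough, Theorem 1 applies and both remainders are $o(\Phi)$.

In Corollary 2, an isometry of $\mathcal V$ exchanges $V_1$ and $V_2$. The objective in (2) is therefore symmetric as well as convex, so we may take $\lambda_1=\lambda_2=t/2$. On the plane of the $i$th canonical pair, $Q_1+Q_2$ has eigenvalues $1\pm c_i$. ∎

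**Proof of Theorem 2(a).** Keep the notation from the proof of Theorem 1(b). Put $\Phi'=\Phi+\sigma^2/n$ and $b=(2\sigma^2/\Phi')^{1/3}\ge1$. Choose $1+\rho=bt$, $\varphi(h)=(1+\rho h)^{-1}$ and $\psi=(1-h)\varphi$. Then
$$(1-\psi)^2+h(1-h)\varphi^2\le2bth,\qquad\psi^2+h(1-h)\varphi^2\le\varphi^2\le\min\{1,(bth)^{-2}\}.$$
By (A3) and (A4), the conditional risk is at most $2\kappa^2bte+\kappa s'\operatorname{tr}\varphi(M)^2$.

If $\kappa\le2$, (A5) shows that at most $4\nu$ eigenvalues of $M$ lie below $1/(16t)$. Thus $\operatorname{tr}\varphi(M)^2\le4\nu+256m/b^2$. By Lemma 2(b), the event $\kappa>2$ contributes at most $C(bte+\sigma^2)/n$. The total risk is at most $C(b\Phi'+\sigma^2/b^2)\le C\sigma^{2/3}\Phi'^{2/3}$. ∎

**Common setup for the two lower bounds.** Set $\sigma=1$ and $q=\lfloor\gamma n\rfloor$. In both examples, $\mathcal V$ is the span of all features and $P\le4q+2$. By (F1), for small $\gamma_0$, with probability $1-o(1)$ all nonzero $f\in\mathcal V$ satisfy
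$$1/1.05\le\|f\|_m^2/\|f\|^2\le1.05 .$$
We condition on such a design and regard $\mathcal V$ as a subspace of $\mathbb R^m$. It suffices to bound the error in $\|\cdot\|_m$.

Passing to the empirical norm changes each ratio $\operatorname{dist}(f,V_J)^2/\|f\|^2$ by a factor of at most $1.11$. The same holds for squared sines of principal angles, which are min–max values of these ratios. With probability $1-o(1)$, we also have $\|\xi\|_m\le2$ and $\|Y\|_m\le2$ in both examples.

**Proof of Theorem 2(b).** Put $b=r^{1/3}$. Take independent pairs $(u_i,v_i)$, $0\le i\le q$, of jointly Gaussian standard features. Their correlation is $\sqrt{1-b}$ for $i=0$ and $1/2$ otherwise. Let $V_1=\operatorname{span}\{u_i\}$, $V_2=\operatorname{span}\{v_i\}$ and $\mu=bu_0$.

Then $\mathcal E_1(\mu)=0$ and $\mathcal E_2(\mu)=r$. For $\lambda=(2,2)$, only one eigenvalue of $H_\lambda$ is below 1. Hence $\Phi\le4r+1/n\le5r$.

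Let $(\hat u_i,\hat v_i)$ be the empirical principal unit vectors, with cosines $c_i$. They span mutually orthogonal planes. For small $r$, we have $1-c_0^2\ge b/2$, and $c_i\in[1/3,2/3]$ for $i\ge1$. Let $\Pi_0$ project onto plane 0, and let $\Pi$ project onto the sum of the other planes.

Put $\alpha_1=\rho d_{1,2}/(1+\rho d_{1,2})$, define $\alpha_2$ symmetrically, and let $\omega=1-\alpha_1\alpha_2$. Write $y_i=\langle Y,\hat u_i\rangle_m$ and $z_i=\langle Y,\hat v_i\rangle_m$. The equilibrium is $f_1=\sum_iA_i\hat u_i$ and $f_2=\sum_iA_i'\hat v_i$, where
$$A_i=\frac{(1-\alpha_1)y_i+\alpha_1(1-\alpha_2)c_iz_i}{1-\alpha_1\alpha_2c_i^2}$$
and $A_i'$ is given symmetrically. Since $(1-\alpha_1)+\alpha_1(1-\alpha_2)=\omega$,
$$|A_i|,|A_i'|\le\frac{\omega\max(|y_i|,|z_i|)}{1-c_i^2},\qquad A_i,A_i'\ge\omega c_i\min(y_i,z_i)\ \text{ if }y_i,z_i\ge0.\tag{A7}$$

Let $F=\beta_1f_1+\beta_2f_2$ and $x=\omega(|\beta_1|+|\beta_2|)$. Since $b\ge n^{-1/3}$, with probability $1-o(1)$ we have $\|\Pi_0Y\|_m\le2b$. The first bound in (A7) then gives $\|F\|_m\le8x$, so
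$$\|F-\mu\|_m\ge0.9b-8x.\tag{A8}$$

For a second bound, note that $\mu\in V_1$ and its squared empirical distance to $V_2$ is at most $1.05r$. Hence $\|\Pi\mu\|_m^2\le2r$. At most $2rm$ of the planes $i\ge1$ therefore carry a component of $\mu$ longer than $m^{-1/2}$.

In each plane, $\sqrt m\langle\xi,\hat u_i\rangle_m$ and $\sqrt m\langle\xi,\hat v_i\rangle_m$ are positively correlated standard Gaussians. Both exceed 2 with probability at least $1/2000$, independently across planes. For $r\le c_\gamma$, with probability $1-o(1)$, at least $q/6000$ planes with $i\ge1$ thus have $y_i,z_i\ge m^{-1/2}$.

By (A7), the component of $F$ in each such plane has squared length at least
$$(1-c_i)(\beta_1^2A_i^2+\beta_2^2A_i'^2)\ge x^2/(54m).$$
Consequently, for an absolute constant $c'>0$,
$$\|F-\mu\|_m\ge\|\Pi F\|_m-\|\Pi\mu\|_m\ge c'\sqrt\gamma\,x-\sqrt2\,b^{3/2}.\tag{A9}$$

Use (A8) if $x\le b/20$ and (A9) otherwise. For small $c_\gamma$, both give $\|F-\mu\|^2\ge c_\gamma b^2$. None of the events used depends on $\rho$, $d$ or $\beta$. ∎

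**Proof of Theorem 3.** Let $r=n^{-1/2}=\sin^2\theta$. Take independent standard Gaussian variables $e_0,e_0'$ and $a_i,a_i',b_i,b_i'$ for $1\le i\le q$. The three modalities span
$$
\begin{aligned}
V_1&=\operatorname{span}\{e_0,\ a_i,\ b_i\},\\
V_2&=\operatorname{span}\{e_0,\ a_i\cos\theta+a_i'\sin\theta,\ b_i\},\\
V_3&=\operatorname{span}\{e_0\cos\theta+e_0'\sin\theta,\ a_i,\ (b_i+b_i')/\sqrt2\}.
\end{aligned}
$$
The other four students use sums of these spaces.

Let $\mu=e_0$. Set $\varepsilon_3=r$ and all other tolerances to $1/n$, so that $\mu\in\Theta(\varepsilon)$. Choose $\lambda=(2/r,2/r,4)$ on the unimodal students and zero elsewhere. On each plane $\operatorname{span}\{a_i,a_i'\}$, we have $H_\lambda\succeq(2/r)(1-\cos\theta)\ge1$. On each plane $\operatorname{span}\{b_i,b_i'\}$, we have $H_\lambda\succeq4(1-2^{-1/2})\ge1$. Hence $\Phi\le8r+2/n\le10r$.

An empty teacher set is equivalent to $\rho=0$. Otherwise, after rescaling $\rho$, the weights are those of (1) with $w$ uniform on $\mathcal T$. Let $\Pi_I$ be the empirical projection onto $V_I$. The first-order conditions and Proposition 1 give $f_I=\Pi_IGY$ for every student, where $G=(I+\rho M)^{-1}$. Put $F=\sum_I\beta_If_I$.

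*Case 1: students 2 and 3 both teach, and $\rho\ge112/r$.* Every empirical principal angle between $V_2$ and $V_3$ has squared sine at least $r/2$. Thus $2I-\Pi_2-\Pi_3\succeq r/4$, and $M\succeq r/28$. It follows that $\|G\|\le1/5$ and $\|F\|_m\le2/5$. Therefore $\|F-\mu\|_m\ge1/2$.

*Case 2: all other choices.* If student 3 does not teach, let $E=\operatorname{span}\{b_i\}$, which lies in every teacher's space. Otherwise let $E=\operatorname{span}\{a_i\}$, which lies in every student's space except $V_2$. In the latter situation, either student 2 does not teach or $\rho<112/r$. In all situations,
$$\rho\langle v,Mv\rangle_m\le125\|v\|_m^2\qquad(v\in E).$$
Restricting the maximum in $\langle y,Gy\rangle_m=\max_v\{2\langle y,v\rangle_m-\langle v,G^{-1}v\rangle_m\}$ to $E$ gives $G\succeq\Pi_E/126$.

Every $v\in E$ satisfies $\|\Pi_Iv\|_m^2\ge0.4\|v\|_m^2$ for every student $I$. Hence
$$\operatorname{tr}(\Pi_IG)\ge q/320.\tag{A10}$$

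We claim that, with probability $1-o(1)$ and uniformly in $I$, $\mathcal T$ and $\rho$,
$$\langle\xi,\Pi_IGY-\mu\rangle_m=\operatorname{tr}(\Pi_IG)/m+o(1).\tag{A11}$$
For fixed parameters, apply (F3) to the positive and negative parts of the symmetrization of $\Pi_IG$. Apply a Gaussian tail bound to the term linear in $\xi$. The deviation exceeds $m^{-1/4}$ with probability at most $Ce^{-c\sqrt m}$.

For fixed $\mathcal T$, the matrices $G$ decrease in $\rho$ and have traces in $[0,m]$. The operator norm of a difference is at most the difference of the traces. These matrices therefore admit a $1/m$-net of size at most $m^2+1$. A union bound over the net, $I$ and $\mathcal T$ proves (A11).

Average (A10) and (A11) with weights $\beta_I$, and apply the Cauchy–Schwarz inequality:
$$2\|F-\mu\|_m\ge\langle\xi,F-\mu\rangle_m\ge\gamma/320-o(1).$$
The two cases together prove the theorem. ∎
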